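# The Privacy Cost of Appraising a Dataset for Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before acquiring a sensitive dataset, a buyer wants to know how much it will lower the prediction risk. For high-dimensional ridge regression, Kovačević, Cyffers, Sarao Mannelli and Mondelli (2026) express this gain through population covariances, which they take to be public. We determine what happens when the published summary must itself be private. With sample sizes proportional to the dimension $d$, the minimax error of predicting the risk from a $\rho$-zero-concentrated differentially private summary is $\exp(-\Theta(\log d/\log(d/\rho)))$. Accuracy $\varepsilon$ therefore takes a budget $d^{1-\Theta(1/\log(1/\varepsilon))}$. This is almost the budget for releasing a noisy copy of every record, whereas training on the same data takes a budget independent of $d$. With budget $d^{1-\Omega(1)}$, no rule identifies the best source better than chance in the worst case. For the $k$-th mixed moment of two covariances, the exact threshold is $\rho\asymp d^{1-2/k}$. The lower bounds hold for all mechanisms and rest on a mixing theorem for interleaved products of orthogonal matrices.

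## 1 Introduction

How can a data holder show that its data are worth acquiring without giving them away? The usual approach is to publish a summary once and let each prospective buyer judge its relevance. Kovačević et al. (2026) give this approach a quantitative basis. For linear regression under covariate and model shift, they derive a deterministic equivalent of the target risk and use it to select datasets before any record is accessed.

Their formula takes the covariance matrices of the sources as inputs, and their experiments estimate these from non-private data. When features are sensitive, the summary has to be paid for from the privacy budget. At first sight this cost should be small. The buyer needs only one number, a normalized trace, and only to constant accuracy. The source need not publish its covariance, since any statistic will do. This leads to our question:

> *How much privacy must a source spend on a public summary so that buyers can predict the value of its data?*

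We answer it in the proportional regime, over all private mechanisms. Our contributions are the following.

- **Minimax error of appraisal.** The optimal error is $\exp(-\Theta(\log d/\log(d/\rho)))$. It vanishes if and only if $\rho\ge d^{1-o(1)}$ (Theorem 1). In comparison, a source that works directly with the buyer can deliver the Bayes-optimal estimator to any fixed accuracy with $\rho=O(1)$ (Proposition 4).
- **Limits of dataset selection.** With smaller budgets, no selection rule beats a random choice in the worst case. Announcing the buyer's covariance does not help once two sources are to be combined (Theorem 2).
- **Exact thresholds.** The mixed moment $d^{-1}\operatorname{Tr}(\Sigma_1\Sigma_2)^k$ can be estimated consistently if and only if $\rho/d^{1-2/k}\to\infty$ (Theorem 3).
- **A mixing theorem.** A message carrying $o(m^{2-2/k})$ nats about $k$ orthogonal $m\times m$ matrices says essentially nothing about a macroscopic block of their product, once the factors are interleaved with independent rotations known to the receiver (Theorem 5).

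## 2 Related work

**Private transfer learning and data appraisal.** Our model and risk formula come from Kovačević et al. (2026), whose mechanism for features has a budget of order $d$. Li et al. (2024) give minimax rates for private federated transfer learning, and Bombari et al. (2025) analyze private regression with constant budget in the proportional regime. Auddy et al. (2026) separate interactive from non-interactive protocols for vertically partitioned regression. These works concern estimation of the regression vector. Haghifam et al. (2026) study private assessment of whether to share data, and Fu et al. (2026) discuss obstacles to private data valuation. We are not aware of an earlier lower bound for predicting transfer risk from a summary that is prepared without knowing the buyer.

**Spectral functionals.** Kong and Valiant (2017) estimate the $k$-th spectral moment of a covariance from about $d^{1-2/k}$ samples. Kong and Valiant (2018) use polynomial approximation to estimate learnability from $d^{1-\Theta(1/\log(1/\varepsilon))}$ samples. Our upper bound follows this strategy, using the noisy second-moment matrices of Dwork et al. (2014). The obstruction here is different. The source has order $d$ samples and may process them arbitrarily, and what it cannot convey is the position of its eigenvectors relative to the buyer's. For Schatten $p$-norms with even $p$, the optimal dimension of a *linear* sketch is $d^{2-4/p}$ (Li, Nguyen and Woodruff, 2014; Li and Woodruff, 2016). We need the same exponent for arbitrary messages.

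**Communication lower bounds.** Theorem 5 is a non-commutative analogue of the bound for Boolean hidden hypermatching (Gavinsky et al., 2007; Verbin and Yu, 2011), from which we take the idea of using a level-$k$ inequality. Interleaved products were studied over finite groups by Gowers and Viola (2015). Arunachalam, Girish and Lifshitz (2023) use characters and hypercontractivity to prove an $\Omega(\sqrt m)$ bound for four interleaved unitary matrices under two-way communication. Our bound is for one-way messages and is nearly quadratic.

## 3 Preliminaries

**Linear model.** There are $C\ge2$ clients. Client $1$ is the buyer and $\mathcal A=\{2,\dots,C\}$ are the sellers. Let $\theta=(\theta_1,\dots,\theta_C)\sim\mathcal N(0,I_{Cd})$ and
$$\beta_c=L_c\theta/\sqrt d,\qquad L_c\theta=r\theta_1+r_c\theta_c,$$
where $r>0$, $r_1=0$, and $r_c\ge0$ measures the model shift of seller $c$. Client $c$ holds $n_c=\lfloor\alpha_cd\rfloor$ records
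$$y_c=X_c\beta_c+\varepsilon_c,\qquad \varepsilon_c\sim\mathcal N(0,s_c^2I),$$
and the rows of $X_c$ are i.i.d. $\mathcal N(0,\Sigma_c)$. Signals, designs and noises are independent. The variance $s_c^2>0$ may include noise added to privatize labels. The covariances lie in
$$\mathcal S=\{\Sigma:\ \omega I\preceq\Sigma\preceq\Omega I\},\qquad 0<\omega<\Omega .$$

The scalars $C,r,r_c,s_c,\omega,\Omega$ and $\alpha_c>0$ are fixed and public. We write $K$ for constants depending only on them, and $C_0,c_0$ for absolute constants. Their values may change between occurrences.

**Risk of a set of sellers.** Fix $\mathcal G\subseteq\mathcal A$ and let $c$ range over $\{1\}\cup\mathcal G$. Define
$$S_c=L_c^\top\Sigma_cL_c,\qquad Q(a)=\Big(I+\sum_ca_cS_c\Big)^{-1},\qquad v_c(a)=\frac1d\operatorname{Tr}(S_cQ(a)).$$
By Lemma 6, the system
$$a_c\,(s_c^2+v_c(a))=\alpha_c \tag{1}$$
has a unique positive solution $a^*$. We set
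$$\mathcal R_{\mathcal G}=v_1(a^*)=\alpha_1/a_1^*-s_1^2. \tag{2}$$
After rescaling, this is the deterministic equivalent of Kovačević et al. (2026) at their Bayes-optimal tuning. It differs by $o(1)$ from the Bayes risk $\mathbb E\|\hat\beta-\beta_1\|_{\Sigma_1}^2$ given the data of $\{1\}\cup\mathcal G$; see (F5) in Appendix A. The value of $\mathcal G$ is $\mathcal R_\emptyset-\mathcal R_{\mathcal G}$, and the buyer can compute the first term.

**Private listings.** A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if replacing one record changes its output law by at most $q\rho$ in Rényi divergence of order $q$, for all $q>1$ (Bun and Steinke, 2016). Adding $\mathcal N(0,\Delta^2/(2\rho))$ noise to each coordinate of a statistic of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP, and budgets add under adaptive composition.

A *listing* is the output of a $\rho$-zCDP mechanism applied to the sellers' data. The mechanism does not depend on $\Sigma_1$. It may use public randomness and unlimited computation, and its output may lie in any standard Borel space. The buyer sees the listing, its own data and $\Sigma_1$, and forms estimates $\hat{\mathcal R}_{\mathcal G}$. The minimax error of appraisal is
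$$\mathcal E(\rho)=\inf\ \sup_{\Sigma_1,\dots,\Sigma_C\in\mathcal S}\ \mathbb E\max_{\mathcal G\subseteq\mathcal A}\big|\hat{\mathcal R}_{\mathcal G}-\mathcal R_{\mathcal G}\big|,$$
where the infimum is over listings and estimators.

## 4 Theoretical results

The results are expressed through
$$k_\rho=\frac{\log d}{\log(d/\rho)} .$$
For $\rho=d^{\,x}$ with $0\le x<1$, this equals $1/(1-x)$.

### 4.1 Appraisal from a public listing

**Theorem 1 (Minimax error of appraisal).** *There is a constant $K$ such that, for all large $d$ and all $1\le\rho\le d/\log^9d$,*
$$e^{-Kk_\rho}\ \le\ \mathcal E(\rho)\ \le\ Ke^{-k_\rho/K}.$$
*The upper bound is attained with separate releases by the sellers. The lower bound already holds for estimating $\mathcal R_{\{2\}}$.*

Since $\mathcal E$ is nonincreasing, it follows that $\mathcal E(\rho)\to0$ if and only if $\rho\ge d^{1-o(1)}$. For each small fixed $\varepsilon$, the budget needed for accuracy $\varepsilon$ is $d^{1-\Theta(1/\log(1/\varepsilon))}$.

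*Idea of the proof.* Up to an error exponentially small in $k$, the risk is determined by traces of products of at most $k$ covariances. Noisy second-moment matrices give these traces for $k$ of order $k_\rho$. For the converse, we build the two covariances from orthogonal blocks placed alternately along a cycle of length $2k$. The risk then depends only on the product of the blocks around the cycle. A private listing carries about $\rho d$ nats about the seller's blocks. By Theorem 5 below, this does not suffice to tell whether the product has a large trace. The details are in Appendices B.2 and B.3. $\square$

The same obstruction applies to decisions.

**Theorem 2 (Dataset selection).** *Let $1\le\rho\le d/\log^9d$ and $C\ge3$.*

1. *Suppose all sellers have the same $(\alpha_c,s_c,r_c)$. There is a distribution on covariances in $\mathcal S$ under which, with probability $1-o(1)$, one seller $J$ satisfies $\mathcal R_{\{J\}}\le\mathcal R_{\{c\}}-e^{-Kk_\rho}$ for all other sellers $c$. Every rule based on a listing selects this seller with probability at most $1/(C-1)+o(1)$.*
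2. *Suppose $\Sigma_1=\mu I$ is known to everyone, for a suitable constant $\mu\in[\omega,\Omega]$, and each seller makes a $\rho$-zCDP release from its own data. For large $d$, every estimator of $\mathcal R_{\{2,3\}}$ has worst-case expected error at least $e^{-Kk_\rho}$.*

For $\rho\le d^{\,x}$ with $x<1$, these gaps do not vanish with $d$, so they also hold for the exact Bayes risks. The second part concerns the quantity that greedy selection evaluates at its second step.

For a single moment, the threshold can be located exactly.

**Theorem 3 (Mixed moments).** *Fix $k\ge2$. The quantity $d^{-1}\operatorname{Tr}(\Sigma_1\Sigma_2)^k$ can be estimated from a listing with expected error tending to zero, uniformly over $\mathcal S$, if and only if $\rho/d^{1-2/k}\to\infty$.*

### 4.2 Comparison with direct cooperation

The next result uses standard tools. It shows that the cost in Theorem 1 comes from preparing the release without knowing what the data will be combined with.

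**Proposition 4 (Quoting and training).** *Let $C=2$.*

1. *A seller who knows $\Sigma_1$ can release a uniformly consistent $\rho$-zCDP estimate of $\mathcal R_{\{2\}}$ whenever $d^2\rho\to\infty$.*
2. *For each $\varepsilon>0$ there is $\rho_\varepsilon$, independent of $d$, with the following property. For large $d$, a seller who is given the buyer's data can release a $\rho_\varepsilon$-zCDP vector that is within $\varepsilon$ of the posterior mean of $\beta_1$ with probability at least $1-\varepsilon$.*

Advertising the value of a dataset thus costs polynomially more privacy than delivering that value. The proof is in Appendix B.4.

### 4.3 Mixing of interleaved products

Let $O=(O_1,\dots,O_k)$ and $U=(U_0,\dots,U_k)$ be independent Haar matrices in the orthogonal group $\mathrm O(m)$, and put
$$W=U_0O_1U_1O_2\cdots O_kU_k. \tag{3}$$
Write $[W]$ for the top-left $\ell\times\ell$ block of $W$, where $\ell=\lfloor m/3\rfloor$.

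**Theorem 5 (Mixing).** *Let $M$ be a random variable such that $(O,M)$ is independent of $U$. Let $W^\circ$ be a Haar matrix independent of everything else. If $m\ge C_0$ and $k\le\sqrt m\le b\le c_0m^2$, then*
$$d_{\rm TV}\Big((M,U,[W]),\,(M,U,[W^\circ])\Big)\le\frac{I(O;M)+1}{b-1}+m\Big(\frac{C_0b}{m^2}\Big)^{k/2}.$$

For fixed $k\ge2$, the distance tends to zero whenever $I(O;M)=o(m^{2-2/k})$.

*Idea of the proof.* We expose the entries of $[W]$ one at a time. Before exposing $W_{ij}$, we reveal the paths of all earlier rows and columns through every factor of (3). This does not change the conditional law of $W_{ij}$ under Haar measure. It leaves a copy of the original problem in dimension at least $m/3$, with *fresh* rotations. It therefore suffices to treat one entry, for which spherical harmonics give a divergence of order $(b/m^2)^k$. Summing over the entries gives the result. The details are in Appendix B.1. $\square$

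## 5 Concluding remarks

The risk of transfer learning can be predicted from a private summary, but accurate prediction requires a budget nearly linear in the dimension. For sensitive features, this favors appraisal tailored to the buyer over a listing published once for everyone.

Our lower bounds are worst-case over well-conditioned covariances, and structural assumptions could reduce the cost. The constants in the two exponents of Theorem 1 do not match, and the upper bound treats the signal and noise levels as known. We also leave open the exact cost of appraising several sellers who interact with one another and with the buyer.

## Appendix A. Technical preliminaries

### A.1 Standard facts

**(F1) Concentration** (Meckes, 2019, Chapter 5). For $N\ge3$, each component of $\mathrm O(N)$, with uniform measure and Frobenius metric, satisfies the log-Sobolev inequality $\operatorname{Ent}(g^2)\le (C_0/N)\,\mathbb E\|\nabla g\|^2$. So does any product of components. Hence $1$-Lipschitz functions are sub-Gaussian with variance proxy $C_0/N$. Polynomials of degree at most two have the same mean on both components. For Haar $R\in\mathrm O(N)$ and $p\ge2$, it follows that
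$$\|\langle F,R\rangle\|_{L^p}\le C_0\sqrt{p/N}\,\|F\|_F,\qquad \|\operatorname{Tr}R^2\|_{L^p}\le C_0\sqrt p,\qquad \mathbb P(|\operatorname{Tr}R|>N/2)\le2e^{-c_0N^2}.$$

**(F2) Conditioning.** Let $G$ be Haar and let $Y$ be a fixed matrix. Given $GY$, the map induced by $G$ from $\operatorname{span}(Y)^\perp$ to $\operatorname{span}(GY)^\perp$ is Haar. This follows from invariance.

**(F3) Spherical harmonics** (Atkinson and Han, 2012, Chapter 2). Let $N\ge4$ and let $\pi_N$ be the law of a coordinate of a uniform unit vector $e\in\mathbb R^N$. Let $P_j$ be its orthogonal polynomials, normalized by $P_j(1)=1$. Let $D_j\ge(j+1)^2$ be the dimension of the space of degree-$j$ harmonics. Then $(\sqrt{D_j}P_j)_j$ is an orthonormal basis of $L^2(\pi_N)$. For unit vectors $x,x'$ and $\zeta\sim\pi_{N-1}$,
$$D_j\,\mathbb E_eP_j(\langle e,x\rangle)P_j(\langle e,x'\rangle)=P_j(\langle x,x'\rangle),\qquad P_j(\xi)=\mathbb E\big(\xi+\mathrm i\sqrt{1-\xi^2}\,\zeta\big)^j. \tag{4}$$
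The degree-$j$ harmonics form an irreducible complex representation of $\mathrm O(N)$. Let $\psi_j$ be its character divided by $D_j$. Schur's lemma gives, for Haar $U$,
$$\mathbb E_UP_j(\langle Ux,RUx'\rangle)=\psi_j(R)P_j(\langle x,x'\rangle),\qquad \mathbb E\,\psi_j(U)^2=D_j^{-2}. \tag{5}$$
The first two normalized characters are
$$\psi_1(R)=\frac{\operatorname{Tr}R}N,\qquad \psi_2(R)=\frac{(\operatorname{Tr}R)^2+\operatorname{Tr}R^2-2}{(N+2)(N-1)}.$$

**(F4) Transportation** (Talagrand, 1996). If $\gamma$ is a standard Gaussian measure, then $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$.

**(F5) Deterministic equivalent** (Wagner et al., 2012, Theorem 1). Put $V_c=X_cL_c/(s_c\sqrt d)$, and let $\Lambda\succeq I$ be deterministic with bounded norm. For any set of clients, almost surely,
$$\frac1d\operatorname{Tr}S_1\Big[\Big(\Lambda+\sum_cV_c^\top V_c\Big)^{-1}-\Big(\Lambda+\sum_ca_cS_c\Big)^{-1}\Big]\to0,$$
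where $a$ is the unique positive solution of (1) with $I$ replaced by $\Lambda$ in $Q$. We use this only to interpret (2) and in Proposition 4.

### A.2 Stability of the fixed point

In the variables $u_c=\log a_c$, define
$$\Phi(u)=\sum_c(s_c^2e^{u_c}-\alpha_cu_c)+\frac1d\log\det\Big(I+\sum_ce^{u_c}S_c\Big). \tag{6}$$

**Lemma 6.** *We have $\nabla^2\Phi\succeq\operatorname{diag}(s_c^2a_c)$. The system (1) has a unique positive solution, which minimizes $\Phi$ and lies in the box*
$$\mathcal B=\prod_c\Big[\frac{\alpha_c}{s_c^2+\Omega(r^2+r_c^2)},\ \frac{\alpha_c}{s_c^2}\Big].$$

*Proof.* Differentiation gives $\partial_c\Phi=a_c(s_c^2+v_c(a))-\alpha_c$. The off-diagonal entries of the Hessian are $-a_ca_{c'}\operatorname{Tr}(S_cQS_{c'}Q)/d\le0$. Its $c$-th row sums to $a_cs_c^2+a_c\operatorname{Tr}(S_cQ^2)/d$. Diagonal dominance gives the first claim. The log-determinant is nonnegative, so $\Phi$ is coercive and has a unique critical point. Finally, $0\le v_c\le\Omega(r^2+r_c^2)$. $\square$

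### A.3 Private estimation of mixed moments

Fix $k\le\min_cn_c$. Seller $c$ forms $k$ disjoint batches of size $n_c'=\lfloor n_c/k\rfloor$ and releases
$$\hat\Sigma_{c,l}=\frac1{n_c'}\sum_{i\in\text{batch }l}x_ix_i^\top\mathbf 1\{\|x_i\|^2\le2\Omega d\}+\Xi_{c,l},\qquad l\le k. \tag{7}$$
The entries of $\Xi_{c,l}$ are independent centered Gaussians of variance $(4\Omega d/n_c')^2/(2\rho)$. A record affects only one batch, so the release is $\rho$-zCDP.

All indicators in (7) equal one except with probability $Kde^{-d/8}$. Our final estimators take values in a bounded interval, so we may drop the indicators when bounding their errors.

**Lemma 7.** *Drop the indicators in (7). Let $j\le k$, let $c_1,\dots,c_j$ be sellers, and let $F_1,\dots,F_j$ be deterministic matrices of operator norm at most one. Then*
$$\Big\|\frac1d\operatorname{Tr}\prod_{l\le j}F_l\hat\Sigma_{c_l,l}-\frac1d\operatorname{Tr}\prod_{l\le j}F_l\Sigma_{c_l}\Big\|_{L^2}\le\frac1d\big(Kk^2(1+d/\rho)\big)^{k/2}.$$

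*Proof.* The errors $E_l=\hat\Sigma_{c_l,l}-\Sigma_{c_l}$ are independent and centered. They satisfy $\operatorname{Var}\langle E_l,F\rangle\le v\|F\|_F^2$ for all $F$, with $v=K(k/d+k^2/\rho)$.

Expand the product. The terms are indexed by nonempty sets of error factors and are orthogonal in $L^2$. A term with $i$ errors has the form $\operatorname{Tr}(G_1E_{l_1}\cdots G_iE_{l_i})$ with deterministic $G$'s. It is a linear form in $E_{l_1}\otimes\dots\otimes E_{l_i}$ whose coefficients have squared norm $\prod_t\|G_t\|_F^2\le d^i\Omega^{2(j-i)}$. Its second moment is therefore at most $(vd)^i\Omega^{2(j-i)}$. These bounds sum to at most $(\Omega^2+vd)^j$. $\square$

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 5

We first treat one entry of the product when $O$ has a bounded density. We then pass to a block, and finally replace the density bound by a bound on mutual information.

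**Step 1: One entry.** Let $N\ge C_0$ and $p\ge\sqrt N$. Suppose that $O\in\mathrm O(N)^k$ has density at most $e^p$ with respect to Haar measure. Its components may be dependent. Let $U$ be independent Haar matrices, fix unit vectors $x_0,x_1$, and set $\Upsilon=x_0^\top Wx_1$ with $W$ as in (3). We claim that
$$\mathbb E_U\,\chi^2\big(\operatorname{Law}(\Upsilon\mid U)\,\|\,\pi_N\big)\le(C_0p/N^2)^k+2ke^{p-c_0N^2}. \tag{8}$$

Let $O'$ be an independent copy of $O$ and put $R_i=O_i^\top O_i'$. By Parseval's identity, the divergence equals $\sum_{j\ge1}D_j(\mathbb E_OP_j(\Upsilon))^2$. Write each square as an expectation over $(O,O')$. Average over $U_0$ using (4), and then successively over $U_1,\dots,U_k$ using (5). This gives
$$\mathbb E_U\chi^2=\sum_{j\ge1}\mathbb E\prod_{i=1}^k\psi_j(R_i). \tag{9}$$
The tuple $(R_i)$ also has density at most $e^p$. For any law with this property, Jensen's inequality gives
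$$\mathbb E|g|\le(\mathbb E|g|^p)^{1/p}\le e\,\|g\|_{L^p(\rm Haar)}. \tag{10}$$

*The term $j=1$.* It equals $N^{-k}\|\mathbb E\,O_1\otimes\dots\otimes O_k\|_F^2$. For any tensor $F$,
$$\|\langle F,O_1\otimes\dots\otimes O_k\rangle\|_{L^p(\rm Haar)}\le(C_0\sqrt{p/N})^k\|F\|_F.$$
To see this, apply (F1) to the first factor with the others fixed, use Minkowski's inequality in $L^{p/2}$, and induct on $k$. By (10) and duality, the term $j=1$ is at most $(C_0p/N^2)^k$.

*The terms $j\ge2$.* Call $R$ *good* if $|\operatorname{Tr}R|\le N/2$. Fix a good $R$ and let $\xi=\langle e,Re\rangle$ for a uniform unit vector $e$. For an independent $\zeta\sim\pi_{N-1}$, let $\tau=(\xi^2+(1-\xi^2)\zeta^2)^{1/2}$. Equation (5) with $x=x'$ gives $\psi_j(R)=\mathbb EP_j(\xi)$, so (4) gives $|\psi_j(R)|\le\mathbb E\tau^j$. Therefore
$$\sum_{j\ge3}|\psi_j(R)|\le\mathbb E\frac{\tau^3}{1-\tau}\le2\,\mathbb E\frac{\tau^3}{(1-\xi^2)(1-\zeta^2)}. \tag{11}$$

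The matrices $I\pm(R+R^\top)/2$ have eigenvalues in $[0,2]$ with average at least $1/2$. Each therefore has at least $N/7$ eigenvalues that are at least $1/4$. Thus each of $4(1\pm\xi)$ dominates a $\mathrm{Beta}(i/2,(N-i)/2)$ variable with $i=\lceil N/7\rceil$. It follows that $\mathbb E(1-\xi^2)^{-2}\le C_0$. Similarly, $\mathbb E(1-\zeta^2)^{-2}\le C_0$.

The variable $\xi$ is a $2$-Lipschitz function of $e$ with mean $\operatorname{Tr}R/N$. Concentration on the sphere gives $\mathbb E\tau^6\le C_0((\operatorname{Tr}R/N)^6+N^{-3})$. Applying Cauchy–Schwarz in (11) and adding the explicit formula for $\psi_2$, we obtain
$$\sum_{j\ge2}|\psi_j(R)|\le g(R):=C_0\,\frac{(\operatorname{Tr}R)^2+|\operatorname{Tr}R^2|+\sqrt N}{N^2}.$$
By (F1), $\|g\|_{L^p(\rm Haar)}\le C_0p/N^2$. By (10), the contribution to (9) of the terms $j\ge2$ on the event that all $R_i$ are good is at most
$$\mathbb E\prod_ig(R_i)\le e\,(C_0p/N^2)^k.$$

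On the complementary event, the density bound, Cauchy–Schwarz, (F1) and (5) bound the contribution by
$$e^p\,(2ke^{-c_0N^2})^{1/2}\sum_{j\ge2}D_j^{-k}.$$
The last sum is at most one. Adjusting the constants proves (8).

**Step 2: A block.** Suppose now that $O\in\mathrm O(m)^k$ has density $f\le e^b$. We show that
$$\mathbb E_U\,\mathrm{KL}\big(\operatorname{Law}([W]\mid U)\,\|\,\operatorname{Law}([W^\circ])\big)\le m^2(C_0b/m^2)^k. \tag{12}$$

Let $\mathbb P$ be the law of $(O,U)$ and let $\mathbb P_0$ be product Haar measure. Name the factors of (3) $G_1,\dots,G_T$, where $T=2k+1$. Put $W_l=G_{l+1}\cdots G_T$, so that $W_0=W$ and $W_T=I$.

Order the entries of $[W]$ column by column, and fix $i,j\le\ell$. With $e_1,e_2,\dots$ the coordinate vectors, define
$$Y_l=W_l\,[\,e_1,\dots,e_{j-1},\ W^\top e_1,\dots,W^\top e_{i-1}\,],\qquad \mathcal F=\sigma(Y_0,\dots,Y_T).$$
Every entry preceding $W_{ij}$ lies in one of the first $j-1$ columns or first $i-1$ rows, and so is $\mathcal F$-measurable.

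Almost surely, $\operatorname{span}(Y_l)^\perp$ has dimension $N=m-i-j+2\ge m/3$. Let the columns of $Q_l$ be an orthonormal basis of this space, chosen measurably from $Y_l$. Since $G_lY_l=Y_{l-1}$, the matrix $\tilde G_l=Q_{l-1}^\top G_lQ_l$ is orthogonal. The factor $G_l$ is determined by $\mathcal F$ and $\tilde G_l$.

*Under $\mathbb P_0$ and given $\mathcal F$, the $\tilde G_l$ are independent Haar matrices in $\mathrm O(N)$.* Indeed, $W_0,\dots,W_{T-1}$ are independent Haar matrices under $\mathbb P_0$. Put $\tilde W_l=Q_l^\top W_lQ_T$. Apply (F2) first to the columns of $W$ and then to its rows. This shows that $\tilde W_0$ is Haar given $(Y_0,Y_T)$. Given $W$, the frame $Y_T$ is fixed. So (F2) shows that $\tilde W_1,\dots,\tilde W_{T-1}$ are independent Haar matrices given $W$ and $\mathcal F$. The assertion follows from $\tilde G_l=\tilde W_{l-1}\tilde W_l^\top$ and $\tilde W_T=I$.

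Write $\tilde O$ and $\tilde U$ for the reduced factors coming from $O$ and $U$. The density $d\mathbb P/d\mathbb P_0=f(O)$ depends only on $\mathcal F$ and $\tilde O$. Hence, under $\mathbb P$ and given $\mathcal F$, the matrices $\tilde U$ remain independent Haar matrices, independent of $\tilde O$. The conditional density of $\tilde O$ is at most $e^p$, where
$$p=b+\log_+(1/\bar f),\qquad \bar f=\mathbb E_0[f\mid\mathcal F].$$
We have $\mathbb P(\bar f\le e^{-x})=\mathbb E_0[\bar f\,\mathbf 1\{\bar f\le e^{-x}\}]\le e^{-x}$ and $\mathbb E[1/\bar f]\le1$. Consequently,
$$\mathbb Ep^k\le(b+k)^k\le(2b)^k,\qquad\mathbb Ee^p\le2e^b. \tag{13}$$

Let $\Pi$ be the projection onto the span of $Y_0=[We_1,\dots,We_{j-1},e_1,\dots,e_{i-1}]$. Then
$$W_{ij}=\langle e_i,\Pi We_j\rangle+\|(I-\Pi)e_i\|\,\|(I-\Pi)We_j\|\ \Upsilon, \tag{14}$$
where $\Upsilon=x_0^\top\tilde G_1\cdots\tilde G_Tx_1$. Here $x_0$ and $x_1$ are the $\mathcal F$-measurable unit vectors in the directions of $Q_0^\top e_i$ and $Q_T^\top e_j$.

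The two coefficients in (14) are determined by the Gram matrix of $Y_0$ and by the vectors $Y_0^\top e_i$ and $Y_0^\top We_j$. These involve only entries $W_{i'j'}$ with $i'\le i$, $j'\le j$ and $(i',j')\ne(i,j)$, all of which precede $W_{ij}$. Under $\mathbb P_0$ and given $\mathcal F$, we have $\Upsilon\sim\pi_N$. It follows that the $\mathbb P_0$-law of $W_{ij}$ given the preceding entries is also (14) with $\Upsilon\sim\pi_N$.

Now apply the chain rule to the left side of (12). By convexity, its $(i,j)$ term can only increase if we also condition the $\mathbb P$-law on $\mathcal F$. Since $\sigma(\mathcal F,U)=\sigma(\mathcal F,\tilde U)$, that term is at most
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\Upsilon\mid\mathcal F,\tilde U)\,\|\,\pi_N\big)\le(C_0b/m^2)^k+4ke^{b-c_0m^2}.$$
Here we used $\mathrm{KL}\le\chi^2$, (8) and (13). If the constant in the hypothesis $b\le c_0m^2$ is small enough, the last term is at most $m^{-2k}$, because $k\le\sqrt m$. Summing over $i,j$ proves (12).

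**Step 3: Truncation.** Let $f_M$ be the conditional density of $O$ given $M$. Since $x\log(1/x)\le1$, we have $\mathbb E\log_+f_M(O)\le I(O;M)+1$. By Markov's inequality,
$$\mathbb P\big(f_M(O)>e^b/2\big)\le\frac{I(O;M)+1}{b-1}.$$
For each value of $M$, remove the mass of $f_M$ on this event and redistribute it according to Haar measure. This changes the joint law by at most the displayed amount in total variation. It preserves the law of $M$, and the new conditional density is at most $e^b$. Apply (12) conditionally on $M$, followed by Pinsker's inequality. $\square$

### B.2 The hard instances

**Step 1: Construction.** Let $k\ge2$ and $m=\lfloor d/(2k)\rfloor$. Take $O,U,W$ as in (3), and let $W'\in\mathrm O(m)$ be specified below. Let $\mathbf O=\operatorname{diag}(O_1,\dots,O_k)$. Let $\mathbf U$ be the block cyclic matrix with $U_i$ in position $(i,i+1)$ for $i<k$, and $U_kW'^\top U_0$ in position $(k,1)$. Define the symmetric involutions
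$$A=\begin{pmatrix}0&\mathbf U\\ \mathbf U^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}0&\mathbf O^\top\\ \mathbf O&0\end{pmatrix},$$
and extend them by zero on the remaining $d-2km<2k$ coordinates.

The matrix $\mathbf T=\mathbf U\mathbf O$ is block cyclic, and the product of its blocks around the cycle is conjugate to $H=WW'^\top$. Writing $h=\operatorname{Tr}H/m$, we get
$$\operatorname{Tr}(AB)^l=0\ \ (0<l<k),\qquad\operatorname{Tr}(AB)^k=2kmh,\qquad\det(I-w\mathbf T)=\det(I_m-w^kH). \tag{15}$$

Call $(\mu,t)$ *admissible* if $t>0$, $\mu(1-t)\ge\omega$ and $\mu(1+t)\le\Omega$. We always take $\Sigma_2=\mu(I+tB)$, and we use two configurations.

- **(I)** $\Sigma_1=\mu(I+tA)$ and $\mathcal G=\{2\}$. The other sellers' covariances are independent copies of $\Sigma_2$.
- **(II)** $\Sigma_3=\mu(I+tA)$ and $\mathcal G=\{2,3\}$. All other covariances equal $\mu I$.

Under the *null law*, $W'$ is an independent Haar matrix. Under the *planted law* with sign $\varsigma\in\{\pm1\}$, it is drawn from Haar measure conditioned on $[W']=\varsigma[W]$. As $m\to\infty$, uniformly in $k$,
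$$h\to0\ \text{ under the null law},\qquad\varsigma h\to1/9\ \text{ under the planted law}, \tag{16}$$
in probability.

Under the null law, this holds because $H$ is Haar. Under the planted law, replace $W'$ by $\operatorname{diag}(I_\ell,\Gamma)\,W'\operatorname{diag}(I_\ell,\Gamma')$ for independent Haar $\Gamma,\Gamma'$. This leaves the law unchanged. Then $\operatorname{Tr}H$ equals $\varsigma\|[W]\|_F^2$ plus three terms. Each of these is linear in $\Gamma$ or $\Gamma'$ and has second moment at most $m/(m-\ell)$. Finally, $\|[W]\|_F^2=\ell^2/m+O_{\mathbb P}(1)$ by (F1).

**Step 2: Information in a private release.** In configuration (I), let $M$ consist of the listing, the public randomness and $\theta$. In configuration (II), use only the release of seller $2$ in place of the listing. In both cases $(O,M)$ is independent of $U$. We claim that
$$I(O;M)\le k+Kkt^2(\rho d+1), \tag{17}$$
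with $K$ independent of $t$. The argument is a fingerprinting bound in the spirit of Kamath et al. (2022), converted to mutual information by a log-Sobolev inequality as in Aras et al. (2019).

Regard $M$ as the output of a channel with input $X_2$. Given $\theta$, the label noises and the other inputs of the mechanism, changing one row of $X_2$ changes one record. By zCDP and convexity, it changes the law of $M$ by at most $\rho$ in KL divergence. The matrix $Z=X_2\Sigma_2^{-1/2}$ has independent standard Gaussian rows given $O$, so
$$I(Z;M\mid O)\le\sum_iI(Z_i;M\mid Z_{-i},O)\le n_2\rho.$$

By (F4), applied given $(M,O)$, we can couple $Z$ with a standard Gaussian matrix $Z'$ that is independent of $(M,O)$ and satisfies $\mathbb E\|Z-Z'\|_F^2\le2n_2\rho$. Hence
$$\mathbb E\big\|\mathbb E[Z^\top Z-n_2I\mid M,O]\big\|_F^2\le\mathbb E\big[(\|Z\|+\|Z'\|)^2\|Z-Z'\|_F^2\big]\le Kd(\rho d+1). \tag{18}$$
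For the last inequality, both operator norms are at most $K\sqrt d$ outside an event of probability $e^{-d}$. That event contributes at most $K$ by Cauchy–Schwarz.

All output laws of the channel are mutually absolutely continuous, so $M$ has a density $p(M\mid\Sigma_2)$ with respect to a fixed one. Up to a smooth factor, this density is a Laplace transform in $\Sigma_2^{-1}$. It is finite almost everywhere at $\Sigma_2=2\Omega I$, so we may differentiate under the integral on $\mathcal S$:
$$\nabla_{\Sigma_2}\log p(M\mid\Sigma_2)=\tfrac12\Sigma_2^{-1/2}\,\mathbb E[Z^\top Z-n_2I\mid M,O]\,\Sigma_2^{-1/2}.$$

Condition on the determinants of the $O_i$, which have total entropy $k\log2$. Apply the log-Sobolev inequality of (F1) to $\sqrt{p(M\mid\cdot)}$ and integrate over $M$. This yields
$$I(O;M)\le k\log2+\frac{C_0}m\,\mathbb E\|\nabla_O\log p(M\mid\Sigma_2)\|^2.$$
The map $O\mapsto\Sigma_2$ is $\sqrt2\mu t$-Lipschitz, and $d/m\le4k$. Together with (18), this proves (17).

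Everything the buyer sees can be generated from $(M,U,W')$ and independent randomness. By Theorem 5 and data processing, the buyer's views under the planted and null laws are at total variation distance at most
$$\delta=\frac{k+1+Kkt^2(\rho d+1)}{b-1}+m\Big(\frac{C_0b}{m^2}\Big)^{k/2} \tag{19}$$
whenever $m\ge C_0$ and $k\le\sqrt m\le b\le c_0m^2$.

**Step 3: Separation of the risks.** In each configuration, we show that the risk depends on $(O,U,W')$ only through $H$. We also find an admissible pair $(\mu,t)$, a sign $\varsigma$ and a constant $k_0$ such that, for $k,m\ge k_0$,
$$\varsigma\,(h-h')\ge1/20\quad\Longrightarrow\quad\mathcal R_{\mathcal G}(H')-\mathcal R_{\mathcal G}(H)\ge e^{-Kk}, \tag{20}$$
where $h'=\operatorname{Tr}H'/m$.

Let $g_c(\lambda)=r^2\lambda/(1+r_c^2\lambda)$. Taking a Schur complement with respect to the shift blocks gives
$$\det\Big(I+\sum_ca_cS_c\Big)=\prod_c\det(I+r_c^2a_cΣ_c)\cdot\det\Big(I+\sum_cg_c(a_c\Sigma_c)\Big).$$
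The first product is deterministic. Because $A$ and $B$ are involutions on the first $2km$ coordinates, the last matrix equals $xI+yA+zB$ there. The scalars $x,y,z$ are analytic in $(u,\mu)$ and do not depend on $k$ or $m$. They satisfy $y,z>0$ and $x\ge1+y+z$.

Define $w=w(u)\in(0,1)$ by $w+1/w=(x^2-y^2-z^2)/(yz)$. Then, by (15),
$$\det(xI+yA+zB)=\det\big((x^2-y^2-z^2)I-yz(\mathbf T+\mathbf T^\top)\big)=(yz/w)^{km}\det(I_m-w^kH)^2.$$
The potential (6) therefore has the form
$$\Phi_H(u)=\Phi_0(u)+\Delta(u)+\frac2d\log\det\big(I_m-w(u)^kH\big). \tag{21}$$
Here $\Phi_0$ is analytic in $(u,\mu)$ and independent of $k,m,H$. The term $\Delta$ accounts for the remaining coordinates. It does not depend on $H$ and is $O(1/m)$ in $C^2$ on compact sets.

As $k,m\to\infty$, we have $\Phi_H\to\Phi_0$ in $C^2$ on compact sets, uniformly in $H$. So $\Phi_0$ inherits the Hessian bound and the coercivity in Lemma 6. Let $u^0$ be its minimizer. The minimizers $u^H$ of $\Phi_H$ converge to $u^0$ uniformly in $H$.

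The gradient of the last term in (21) is
$$-\frac{2km}d\,w^k\,\big(h+O(w^k)\big)\,\nabla\log w.$$
Let $\bar J$ be the average of $\nabla^2\Phi_{H'}$ along the segment from $u^{H'}$ to $u^H$. Then
$$\bar J(u^H-u^{H'})=\nabla\Phi_{H'}(u^H)-\nabla\Phi_H(u^H).$$
It follows that, uniformly in $H$ and $H'$,
$$u_1^H-u_1^{H'}=w(u^H)^k\big(\lambda\,(h-h')+o(1)\big),\qquad\lambda=\big[\nabla^2\Phi_0(u^0)^{-1}\nabla\log w(u^0)\big]_1. \tag{22}$$

It remains to choose $(\mu,t)$ so that $\lambda\ne0$. Fix $t$ small enough that the admissible values of $\mu$ contain an open interval. The function $\lambda(\mu)$ is defined for all $\mu>0$, and it is analytic by the implicit function theorem. It suffices to show that it is not identically zero, so we let $\mu\to0$.

Put $\nu_c=\mu a_c$. The determinant part of $\Phi_0$ is an analytic function of $\nu$ near $0$, since
$$yz/w=\tfrac12\Big(X+\sqrt{X^2-4y^2z^2}\Big),\qquad X=x^2-y^2-z^2=1+2r^2\sum_c\nu_c+O(\|\nu\|^2).$$
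Hence $e^{u_c^0}\to\alpha_c/s_c^2$. The Hessian at $u^0$ has diagonal entries $\alpha_c+O(\mu)$ and off-diagonal entries $O(\mu^2)$.

- In configuration (I), $y=r^2t\nu_1$ and $z=r^2t\nu_2(1+O(\nu_2))$. Thus $\nabla\log w\to(1,1)$ and $\lambda\to1/\alpha_1$.
- In configuration (II), $y$ and $z$ do not depend on $\nu_1$. Thus $\partial_1\log w=-2r^2\nu_1+O(\mu^2)$, while the other partial derivatives stay bounded. This gives $\lambda=-2r^2\mu/s_1^2+O(\mu^2)$.

In both cases we can choose an admissible $\mu$ with $\lambda\ne0$, and we set $\varsigma=\operatorname{sign}\lambda$. Since $w$ is bounded away from zero on $\mathcal B$, equations (22) and (2) give (20).

### B.3 Proofs of Theorems 1–3

**Upper bound in Theorem 1.** The risks are bounded, so we may assume $k_\rho\ge2$. Use the release (7) with $k=\lfloor k_\rho/2\rfloor\le\log d$.

Fix $\mathcal G$ and a constant $\kappa>1$ that bounds $\|Q(a)^{-1}\|$ on $\mathcal B$. For $a\in\mathcal B$,
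$$\Big\|Q(a)-\frac1\kappa\sum_{j<k}\big(I-Q(a)^{-1}/\kappa\big)^j\Big\|\le(1-1/\kappa)^k.$$
Each $L_cL_{c'}^\top$ is a multiple of the identity. Substituting the truncated series into $v_c(a)$ therefore gives a sum of at most $K^k$ normalized traces of products of at most $k$ covariances. The coefficients are bounded by $K^k$ on $\mathcal B$.

Estimate each trace as in Lemma 7, using the known $\Sigma_1$ where it occurs, and call the result $\hat v_c(a)$. The error $\eta=\max_c\sup_{\mathcal B}|\hat v_c-v_c|$ satisfies
$$\mathbb E\eta\le K(1-1/\kappa)^k+d^{-1}(Kk^2d/\rho)^{k/2}\le K(1-1/\kappa)^k+d^{-1/2}.$$
Here we used $Kk^2\le d/\rho$ and $(d/\rho)^k\le\sqrt d$.

Let $\hat a\in\mathcal B$ minimize $\max_c|a_c(s_c^2+\hat v_c(a))-\alpha_c|$. Comparing with $a^*$ gives $\|\nabla\Phi(\log\hat a)\|\le K\eta$. Lemma 6 then gives $\|\hat a-a^*\|\le K\eta$. The bounded estimator $\hat{\mathcal R}_{\mathcal G}=\alpha_1/\hat a_1-s_1^2$ thus has error at most $K\eta$. There are boundedly many sets $\mathcal G$, and $d^{-1/2}\le e^{-k_\rho/2}$. This proves the upper bound.

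**Lower bound in Theorem 1.** Use configuration (I) with the parameters of Step 3, and set
$$k=\max\{k_0,\lceil8k_\rho\rceil\},\qquad b=\rho d\log^2d.$$
For large $d$ we have $k\le\log d$, so the first term of (19) is $O(1/\log d)$. Since $d/\rho\ge\log^9d$,
$$C_0b/m^2\le K(\rho/d)\log^4d\le(\rho/d)^{1/2}.$$
The conditions for (19) hold, and its second term is at most $d(\rho/d)^{k/4}\le1/d$. Thus $\delta=o(1)$.

By (16) and (20), the risks under the planted and null laws lie, with probability $1-o(1)$, on opposite sides of a fixed interval of length $e^{-Kk}$. Comparing an estimate with the midpoint of this interval defines a test, whose two error probabilities sum to at least $1-\delta$. Under one of the two laws, the expected estimation error is therefore at least $e^{-Kk}/8$. Since $k\le Kk_\rho$, the lower bound follows. $\square$

**Proof of Theorem 2.** The second part follows from the preceding argument in configuration (II).

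For the first part, use configuration (I). Draw $J$ uniformly from $\mathcal A$ and plant $W'$ using the blocks of seller $J$. For each other seller, the product (3) is Haar and independent of $W'$. So (16) and (20) give the claimed gap with probability $1-o(1)$. Given $J$, the buyer's view is within $\delta=o(1)$ of its law under the null, which does not depend on $J$. Any rule therefore selects $J$ with probability at most $1/(C-1)+o(1)$. $\square$

**Proof of Theorem 3.** If $\rho/d^{1-2/k}\to\infty$, apply Lemma 7 with $F_l=\Sigma_1/\Omega$, rescale, and project the estimate onto $[0,\Omega^{2k}]$. The error tends to zero.

Conversely, suppose that $\rho=O(d^{1-2/k})$ along a subsequence. Use configuration (I) with $\mu=(\omega+\Omega)/2$, and take $b=c_1m^{2-2/k}$. First choose the constant $c_1$ so small that the second term of (19) is at most $1/4$. Then choose the constant $t$ so small that the first term is at most $1/4$ for large $d$. The two laws of the buyer's view are then at distance at most $1/2$.

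Expand $((I+tA)(I+tB))^k$, using $A^2=B^2=I$ on the first $2km$ coordinates. Words of odd length have zero diagonal blocks, and hence zero trace. By (15), the only nontrivial reduced word that contributes is $(AB)^k$. Therefore
$$\frac1d\operatorname{Tr}(\Sigma_1\Sigma_2)^k=c_d+\frac{2km}d(\mu t)^{2k}h$$
for a deterministic $c_d$. By (16), a consistent estimator would distinguish the two laws with error probabilities tending to zero. This is a contradiction. $\square$

### B.4 Proof of Proposition 4

**Quoting.** Let $\hat v(a)=d^{-1}\operatorname{Tr}S_1(I+aS_1+V_2^\top V_2)^{-1}$. The map $a\mapsto a(s_1^2+\hat v(a))$ has derivative at least $s_1^2$. Let $\hat a$ be the point at which it equals $\alpha_1$, and put $\hat{\mathcal R}=\alpha_1/\hat a-s_1^2$. For every dataset, $\hat a$ lies in the first factor of $\mathcal B$.

Replacing a record changes the resolvent by a matrix of rank at most two and norm at most one. Hence $\hat{\mathcal R}$ has sensitivity at most $K/d$, and Gaussian noise of standard deviation $K/(d\sqrt\rho)$ makes it $\rho$-zCDP.

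By (F5) with $\Lambda=I+a_1^*S_1$, we have $\hat v(a_1^*)-v_1(a^*)\to0$ along every sequence of covariances. The derivative bound gives $\hat a-a_1^*\to0$, which proves uniform consistency.

**Training.** Put $z_c=y_c/s_c$, and let $V$ and $z$ be obtained by stacking the two clients. The posterior mean of $\theta$ is $\hat\theta=(I+V^\top V)^{-1}V^\top z$. Given the designs, the residual $z-V\hat\theta$ is centered Gaussian with covariance $(I+VV^\top)^{-1}\preceq I$.

Choose a constant $\kappa$ such that $\|V_1\|,\|V_2\|\le\kappa$ with probability $1-o(1)$, and set $\eta=1/(1+2\kappa^2)$. Let $\bar v_i$ be the $i$-th row of $V_2$ clipped to norm $\kappa$, and let $\mathrm{clip}_\tau$ denote projection onto $[-\tau,\tau]$. Starting from $x_0=0$, the seller runs $J$ steps of
$$x_{j+1}=x_j-\eta\Big[x_j+V_1^\top(V_1x_j-z_1)+\sum_i\bar v_i\,\mathrm{clip}_\tau(\bar v_i^\top x_j-z_{2,i})+\xi_j\Big],$$
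with independent $\xi_j\sim\mathcal N(0,(2\kappa^2\tau^2J/\rho)I)$. The bracket has sensitivity $2\kappa\tau$, so the output is $\rho$-zCDP by composition.

On the event that $\|V_1\|,\|V_2\|\le\kappa$, the noiseless update is a gradient step for a $1$-strongly convex and $\eta^{-1}$-smooth function. It is therefore a $(1-\eta)$-contraction. It moves $\hat\theta$ by at most $\eta\kappa$ times the norm of the part of the residual removed by clipping. Summing the geometric series gives, on this event,
$$\frac1{\sqrt d}\,\mathbb E\big[\|x_J-\hat\theta\|\mid V\big]\le K\Big((1-\eta)^J+e^{-\tau^2/4}+\tau\sqrt{J/\rho}\Big).$$
Choose $J$ and $\tau$ large, and then $\rho$ large, so that the right side is at most $\varepsilon^2/(2r)$. By Markov's inequality, the release $L_1x_J/\sqrt d$ has the required accuracy for large $d$. $\square$
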